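# Beyond the Examination Hypothesis: Exact Identifiability Conditions for Monotone Click Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased Learning to Rank (ULTR) infers relevance by fitting a click model to biased logs. Chen et al. (2024) proved that, under the examination hypothesis, relevance is recoverable exactly when the *identifiability graph* (IG) of the log is connected. They left other click models open. We treat every model in which the click probability is an analytic, increasing function of a scalar relevance, with $b$ unknown parameters per bias factor.

First, given one reference bias factor, a log is locally identifiable for all biases and almost all relevances if and only if its IG is *$b$-partition-connected*. The form of the model plays no role. Second, two typical bias factors determine each other's parameters up to at most three degrees of freedom, however large $b$ is, and all models fall into five types. This gives an exact condition for typical biases, without a reference, on logs of pairwise swaps. Third, if the IG is connected and local identifiability survives the loss of any one document, then almost every truth is globally identifiable. We also determine the least number of interventions that repairs a log.

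## 1 Introduction

A click reflects both the relevance of a document and the way it was displayed. ULTR separates the two by means of a click model. The usual choice is the examination hypothesis, in which a bias factor, such as a position, multiplies relevance by one unknown number. Trust bias needs two numbers per position (Agarwal et al., 2019; Vardasbi et al., 2020), and a response curve with a floor, a ceiling and a slope needs more. All these models have the form

$$P(\text{click})=f(\text{relevance},\ \text{parameters of the bias factor}).$$

Fitting the clicks does not guarantee a correct ranking (Oosterhuis, 2022). Chen et al. (2024) found the guarantee for the examination hypothesis: join two bias factors when they share a document, and require the resulting graph to be connected. This test already fails for trust bias.

**Example 1.** Two positions have click curves $0.8r+0.1$ and $0.4r+0.1$. A document of relevance $0.5$ appears in both, so the graph is connected. A document of relevance $0.7$ appears only in the first position, and one of relevance $0.6$ only in the second. Replace the second curve by $0.1r+0.25$ and the last relevance by $0.9$. Every logged click probability is unchanged, but the last two documents have changed order.

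Since the right click model is seldom known when a log is collected, we ask: *which logs allow recovery, and how does the answer depend on the click model?* We show that it depends on the model very little. Our contributions are as follows.

1. We give a necessary and sufficient graph condition for local identifiability under arbitrary biases, relative to a reference. It applies to every log and every monotone analytic model (Theorem 1).
2. We classify these models into five types (Theorem 2). On swap logs with typical biases, the type and the number of parameters decide local identifiability without any reference (Theorem 3).
3. We pass from local to global identifiability (Theorem 4) and find the exact cost of repairing a log (§4).

## 2 Preliminaries

**Click models.** Let $I\subseteq\mathbb R$ be an open interval and let $\Theta\subseteq\mathbb R^b$ be open and connected, with $b\ge1$. A *monotone click model* is a real-analytic function $f:I\times\Theta\to(0,1)$ such that:

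- $\partial_r f>0$ everywhere;
- for each $\theta$, the $b$ functions $\partial_{\theta_i}f(\cdot,\theta)$ are linearly independent.

The second condition excludes redundant parameters.

**Logs.** Let $\mathcal X$ be a finite set of documents (query-document features) and $\mathcal T$ a finite set of bias factors. A log is a set $\mathcal D\subseteq\mathcal X\times\mathcal T$ in which every document appears. Write $N(x)$ for the set of bias factors under which $x$ is displayed. A *swap log* has $|N(x)|\le2$ for all $x$. The log $\mathcal D-x$ is obtained by deleting $x$ and keeping $\mathcal T$.

The *truth* is $p=(\mathbf r,\boldsymbol\theta)\in I^{\mathcal X}\times\Theta^{\mathcal T}$. As in Chen et al. (2024), we observe the exact probabilities

$$c(x,t)=f(r_x,\theta_t),\qquad (x,t)\in\mathcal D .$$

A *fit* is any $p'=(\mathbf r',\boldsymbol\theta')$ that gives the same probabilities on $\mathcal D$. In the setting *with a reference*, one bias factor $t_0$ has known parameters, and fits must also satisfy $\theta'_{t_0}=\theta_{t_0}$. This extends the common normalization that fixes the propensity of the top position. "Almost every" refers to Lebesgue measure.

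**The identifiability graph.** We regard the IG as a hypergraph on $\mathcal T$ with one hyperedge $N(x)$ for each document. For a partition $\mathcal P$ of $\mathcal T$, let $m_x$ be the number of parts that $N(x)$ meets. Document $x$ *crosses* $\mathcal P$ if $m_x\ge2$. Put

$$e(\mathcal P)=\sum_x(m_x-1),\qquad e_1(\mathcal P)=\#\{x:m_x\ge2\}.$$

The two counts agree on swap logs.

## 3 Identifiability

At each bias factor, a fit converts true relevance into estimated relevance through the increasing map

$$\varphi_t=f(\cdot,\theta'_t)^{-1}\circ f(\cdot,\theta_t).$$

Its domain is the open interval $I_t=\{r\in I:f(r,\theta_t)\in f(I,\theta'_t)\}$. For every $(x,t)\in\mathcal D$ we have $r'_x=\varphi_t(r_x)$.

**Definition 1 (Identifiability).** A fit is *faithful* if all the $\varphi_t$ are the same function. The truth is *identifiable* if every fit is faithful. It is *locally identifiable* if every fit in some neighborhood of it is faithful.

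A faithful fit ranks all documents correctly. With a reference, it satisfies $\mathbf r'=\mathbf r$. Under the examination hypothesis each $\varphi_t$ is a scaling, and we recover the definition of Chen et al. (2024).

### 3.1 Arbitrary biases

**Theorem 1 (Main result: equivalent condition for all monotone models).** *Fix any monotone click model with $b$ parameters, any log, and a reference. The truth is locally identifiable for every $\boldsymbol\theta$ and almost every $\mathbf r$ if and only if*

$$e(\mathcal P)\ge b\,(|\mathcal P|-1)\quad\text{for every partition }\mathcal P\text{ of }\mathcal T. \tag{1}$$

The proof is in Appendix A.2. We call a log satisfying (1) **$b$-partition-connected**. In the hypergraph literature this is *weak* partition connectivity.

**Remark 1.** For $b=1$, condition (1) is ordinary connectivity. For swap logs, it says that the IG contains $b$ edge-disjoint spanning trees (Tutte, 1961; Nash-Williams, 1961). In general, testing it amounts to computing a Dilworth truncation of a submodular function, which takes polynomial time (Schrijver, 2003, Ch. 48).

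For trust bias the conclusion is global and needs no reference.

**Corollary 1 (Trust bias).** *Let $f=\alpha r+\beta$. Without a reference, the truth is identifiable for every $\boldsymbol\theta$ and almost every $\mathbf r$ if and only if the log is $2$-partition-connected.*

The linear algebra behind this special case is due to Whiteley (1989).

### 3.2 Typical biases

The obstruction in Theorem 1 uses groups of bias factors with equal parameters. When the parameters differ, comparing two click curves can reveal both of them. To measure this effect, define the $b$-dimensional function space

$$V_\theta=\operatorname{span}\Big\{\frac{\partial_{\theta_i}f(\cdot,\theta)}{\partial_rf(\cdot,\theta)}:1\le i\le b\Big\}.$$

It consists of the first-order distortions of relevance that a change of $\theta$ can hide. The number of distortions that $j$ typical bias factors can hide together is

$$d_j=\min_{\theta_1,\dots,\theta_j}\dim\,(V_{\theta_1}\cap\dots\cap V_{\theta_j}).$$

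Here $d_1=b$, and the minimum is attained almost everywhere. For a general family of subspaces, such a sequence can decrease slowly. For click models it cannot.

**Theorem 2 (Five types of click models).** *For every monotone click model, $d_3=d_4=d_5=\cdots$ and*

$$(d_2,d_3)\in\{(0,0),\ (1,0),\ (1,1),\ (2,2),\ (3,3)\}.$$

The proof is in Appendix A.3. All five types occur, as the following table shows. In each row the domains are chosen so that $f$ is an increasing probability, and $\sigma$ is the logistic function.

| Model | $b$ | Basis of $V_\theta$ | $(d_2,d_3)$ |
|---|---|---|---|
| $r+\theta r^2$ | 1 | $r^2/(1+2\theta r)$ | $(0,0)$ |
| $(\alpha r+\beta)/(\beta r+1)$ | 2 | $r+\beta r^2,\ 1-\alpha r^2$ | $(1,0)$ |
| Examination, $\theta r$ | 1 | $r$ | $(1,1)$ |
| Additive two-tower, $\sigma(r+\theta)$ | 1 | $1$ | $(1,1)$ |
| Trust bias, $\alpha r+\beta$ | 2 | $1,\ r$ | $(2,2)$ |
| $\gamma_0+\gamma_1\sigma(\alpha r+\beta)$ | 4 | $1,\ r,\ e^{\alpha r},\ e^{-\alpha r}$ | $(2,2)$ |
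| $(\alpha r+\beta)/(\gamma r+1)$ | 3 | $1,\ r,\ r^2$ | $(3,3)$ |

Suppose a partition has $n_1$ singletons, $n_2$ pairs and $n_3$ larger parts. Define its *demand* as

$$w(\mathcal P)=b\,n_1+d_2\,n_2+d_3\,(n_3-1).$$

**Theorem 3 (Condition for typical biases).** *Let $|\mathcal T|\ge3$, with no reference.*

*(a) If $e_1(\mathcal P)\ge w(\mathcal P)$ for all $\mathcal P$, then almost every truth is locally identifiable.*

*(b) If $e(\mathcal P)<w(\mathcal P)$ for some $\mathcal P$, then almost no truth is locally identifiable.*

*On swap logs, the condition in (a) is therefore necessary and sufficient.*

The proof is in Appendix A.4.

**Remark 2.** Two models with the same $b$ and the same type are thus locally identifiable at almost every truth on exactly the same swap logs. A single bias factor contributes $b$ to the demand. A group of two or more contributes at most three.

### 3.3 From local to global identifiability

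A locally identifiable truth may still have distant unfaithful fits. Take $f=(4r+(\theta-r)^2)/6$ on $(0,1)^2$, and let one document link the reference to a second bias factor. Condition (1) holds. Yet $\theta'=2r-\theta$ gives a second fit whenever it lies in $(0,1)$ and differs from $\theta$. A little redundancy removes such fits.

**Theorem 4 (Global identifiability).** *Fix any monotone click model.*

*(a) Suppose the IG is connected and, for each $x$, almost every truth is locally identifiable from $\mathcal D-x$. Then almost every truth is identifiable from $\mathcal D$. This holds both with and without a reference.*

*(b) Suppose every partition with at least two parts has $e_1(\mathcal P)>b(|\mathcal P|-1)$. Then, with a reference, the truth is identifiable for every $\boldsymbol\theta$ and almost every $\mathbf r$. If these partitions all have $e_1(\mathcal P)>b|\mathcal P|$, no reference is needed.*

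No genericity is assumed of the competing fits. On swap logs, part (b) says that making (1) strict turns Theorem 1 into a global guarantee.

**Corollary 2.** *Almost every truth is identifiable in each of the following cases.*

1. *There is a reference, and $\mathcal D-x$ is $b$-partition-connected for every $x$.*
2. *There is no reference, $\mathcal D-x$ is $b$-partition-connected for every $x$, and some bias factor shares at least $2b+1$ documents with each of two others.*
3. *There is no reference, $|\mathcal T|\ge3$, and $e_1(\mathcal P)>w(\mathcal P)$ whenever $|\mathcal P|\ge2$.*

Both results are proved in Appendix A.5.

**Remark 3.** Cases 1 and 2 involve the model only through $b$, so one log serves all $b$-parameter models. The graph condition in case 1 holds whenever the IG stays connected after the deletion of any $2b$ documents. Indeed, each part of a nontrivial partition then meets at least $2b$ crossing documents of $\mathcal D-x$. Since $m-1\ge m/2$ for $m\ge2$, this gives $e(\mathcal P)\ge b|\mathcal P|$.

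## 4 Dealing with unidentifiable logs

The node intervention of Chen et al. (2024) displays an existing document under a new bias factor. They use $K-1$ interventions for an IG with $K$ components. The following result gives the exact number for all monotone models, and it reduces to $K-1$ when $b=1$.

**Proposition 1 (Cost for arbitrary biases).** *If $|\mathcal X|\ge b$, the least number of node interventions after which (1) holds is*

$$\Delta=\max_{\mathcal P}\,\big[b(|\mathcal P|-1)-e(\mathcal P)\big].$$

For typical biases, Theorem 2 bounds the cost of joining components independently of $b$. A *bridge* is a new document displayed under two bias factors.

**Proposition 2 (Cost for typical biases).** *Work without a reference. Suppose the IG has $K$ components. Suppose each has at least three bias factors and, taken alone, is locally identifiable at almost every truth. Then exactly $d_3(K-1)\le3(K-1)$ bridges are needed to make the whole log locally identifiable at almost every truth.*

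*If each component also satisfies the hypothesis of Theorem 4(a), then $4(K-1)$ bridges make almost every truth identifiable.*

Both proofs are in Appendix A.6.

## 5 Related work

**Relevance recovery in ULTR.** Oosterhuis (2022) showed that a click model can fit perfectly and still misestimate relevance. Chen et al. (2024) introduced the IG and named trust bias as an open direction. Hager et al. (2025) carried the connectivity condition over to additive two-tower models and overlapping features; see also Fris and Hager (2026). These connectivity conditions concern a single multiplicative or additive bias, the case $b=1$ of type $(1,1)$.

**Rigidity and identifiability.** The trust-bias equations are those of one-dimensional scene analysis and affine rigidity (Whiteley, 1989; Gortler et al., 2013). Tree packing governs the rigidity of body-bar frameworks (Tay, 1984), and redundancy governs their global rigidity (Connelly et al., 2013). Cruickshank et al. (2023) study rigidity under general polynomial measurements. Garamvölgyi et al. (2025) give a sufficient vertex-connectivity condition, of order $d^3$, for rank-$d$ matrix completion.

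We borrow several techniques. The proof of Theorem 3 is a genericity argument in the manner of Lovász (1977). Theorem 4(a) adapts the regular-value argument of Connelly (2005) and the vertex-deletion idea of Tanigawa (2015). Theorem 4(b) applies the dimension count of Sontag (2002) to each partition.

**Coding theory and Lie theory.** Theorem 1 uses a rank theorem from the list decoding of Reed–Solomon codes (Brakensiek et al., 2023; Alrabiah et al., 2024). That result rests on the GM-MDS theorem (Lovett, 2018; Yildiz and Hassibi, 2019). Brakensiek et al. (2024) extended GM-MDS to an arbitrary space of polynomials. We need a different analytic space at each node, and we obtain this case by rescaling.

The number three in Theorem 2 comes from Lie's bound for Lie algebras of vector fields on a line (Lie, 1880). A click model need not be a group, so the main work is to produce such an algebra. Deriving a group from a loss of dimension is in the spirit of Elekes and Szabó (2012). To our knowledge, Theorem 2 and the model-independent form of Theorem 1 are new.

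## 6 Conclusions

For monotone click models, local identifiability under arbitrary biases, relative to a reference, depends only on the IG and the number of bias parameters. For typical biases on swap logs, the only further information needed is one of five types. On a connected IG, one redundant document gives a global guarantee at almost every truth.

**Limitations and future work.** (1) We assume exact click probabilities and scalar relevance. The results exclude a null set of relevance vectors, which may contain vectors with ties.

(2) Theorem 3 leaves a gap when documents appear under three or more bias factors, and $e_1$ cannot simply be replaced by $e$ in part (a). The model $\alpha r+\beta e^r$ has type $(0,0)$. Three documents shown under all of $m\ge3$ bias factors satisfy $e(\mathcal P)\ge w(\mathcal P)$ for all $\mathcal P$. However, their click matrix has rank at most two, so it carries at most $2m+2$ degrees of freedom for $2m+3$ unknowns. An exact condition for typical biases on all logs remains open.

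## Appendix A: Theoretical results

### A.1 Common tools

**Lemma A.1.** *If $\varphi_t$ and $\varphi_u$ agree on a nonempty open set, they are the same function.*

*Proof.* By analyticity they agree on the interval $I_t\cap I_u$. Suppose an endpoint $a$ of $I_t$ lies in $I_u$. By continuity $f(\varphi_u(a),\theta'_t)=f(a,\theta_t)$, so $a\in I_t$. This is impossible because $I_t$ is open. The same holds with $t$ and $u$ exchanged, so $I_t=I_u$. ∎

Let $F(p)$ be the vector of logged click probabilities. With a reference, append $\theta_{t_0}$ to $F$. In both settings the fits of $p$ form the fiber $F^{-1}(F(p))$.

A *flex* at $p$ is a tuple $(v_t)_{t\in\mathcal T}$ with $v_t\in V_{\theta_t}$ and

$$v_t(r_x)=v_u(r_x)\qquad\text{for all }x\text{ and all }t,u\in N(x). \tag{2}$$

With a reference we also require $v_{t_0}=0$. A flex is *trivial* if all the $v_t$ are the same function.

Given a tangent vector $(\dot{\mathbf r},\dot{\boldsymbol\theta})$, put $v_t=\dot\theta_t\cdot\nabla_\theta f(\cdot,\theta_t)/\partial_rf(\cdot,\theta_t)$. The derivative of $c(x,t)$ vanishes exactly when $\dot r_x=-v_t(r_x)$. Hence the space of flexes is isomorphic to $\ker dF(p)$.

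We use two facts about genericity.

**(G1)** Consider a homogeneous linear system with finitely many unknowns, whose coefficients are analytic in a parameter ranging over a connected open set. Its solution space has minimal dimension on an open set of full measure, and it has local analytic bases there. This holds because a nonzero analytic minor vanishes only on a null set.

Fact (G1) applies to the space of flexes. It also applies to $V_{\theta_1}\cap\dots\cap V_{\theta_j}$, and to the intersection of this space with a fixed finite-dimensional function space, by writing equations for each $r\in I$.

**(G2)** Suppose one of these intersections lies in a fixed finite-dimensional space $E$ for a set of parameters of positive measure. Then it lies in $E$ wherever its dimension is minimal. Indeed, (G1) shows that intersecting with $E$ does not change the minimal dimension.

Let $\delta$ be the minimal dimension of the space of flexes, and $\delta_0$ that of the space of trivial flexes. Thus $\delta_0=0$ with a reference, and $\delta_0=d_{|\mathcal T|}$ without one.

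**Lemma A.2.** *If $\delta=\delta_0$, almost every truth is locally identifiable. If $\delta>\delta_0$, almost no truth is.*

*Proof.* Let $p$ attain both minima. Then $F$ has constant rank near $p$, so the fits in a suitable neighborhood form a connected manifold whose tangent vectors are the flexes. Shrink the neighborhood so that all the maps $\varphi_t$ are defined on a common open interval.

Take a smooth path of fits $p(\tau)$ starting at $p$, with velocity $(v_{t,\tau})_t$. Differentiating $f(\varphi_{t,\tau}(r),\theta_t(\tau))=f(r,\theta_t)$ gives

$$\partial_\tau\varphi_{t,\tau}(r)=-v_{t,\tau}(\varphi_{t,\tau}(r)),\qquad\varphi_{t,0}(r)=r .$$

If $\delta=\delta_0$, every flex along the path is trivial. All the $\varphi_{t,\tau}$ then solve the same initial value problem, so they agree on the common interval. By Lemma A.1, every nearby fit is faithful.

If $\delta>\delta_0$, choose a path whose initial velocity has $v_t\ne v_u$. Then $\varphi_{t,\tau}\ne\varphi_{u,\tau}$ for all small $\tau\ne0$. ∎

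### A.2 Proof for Theorem 1 and Corollary 1

We use the following published result. It is the full-rank theorem for reduced intersection matrices in Alrabiah et al. (2024), which follows Brakensiek et al. (2023).

**Lemma A.3.** *Suppose (1) holds, and let $y_x$, $x\in\mathcal X$, be indeterminates. Consider polynomials $q_t$ of degree less than $b$, with $q_{t_0}=0$, subject to $q_t(y_x)=q_u(y_x)$ for all $x$ and all $t,u\in N(x)$. This linear system in the $b(|\mathcal T|-1)$ coefficients has a minor of that order which is a nonzero polynomial in the $y_x$.*

The result is stated there over finite fields. The minor has integer coefficients, so it is also nonzero over $\mathbb R$.

**Step 1.** We transfer Lemma A.3 to arbitrary $b$-dimensional spaces $V_t$ of analytic functions on $I$. The claim is that, under (1) and for almost every $\mathbf r$, the only solution of (2) with $v_t\in V_t$ and $v_{t_0}=0$ is zero.

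Linearly independent analytic functions have a Wronskian that is not identically zero. Choose $a\in I$ at which the Wronskians of all the $V_t$ are nonzero. Each $V_t$ then has a basis with

$$v_{t,j}(a+y)=y^j+O(y^b),\qquad 0\le j<b.$$

Consequently $\varepsilon^{-j}v_{t,j}(a+\varepsilon y)\to y^j$ as $\varepsilon\to0$.

Choose real numbers $y_x$ at which the minor of Lemma A.3 is nonzero. Write (2) in the bases above at $r_x=a+\varepsilon y_x$, and multiply column $(t,j)$ by $\varepsilon^{-j}$. The resulting matrix converges to that of Lemma A.3. The corresponding minor of (2) is therefore nonzero for small $\varepsilon>0$. It is analytic on $I^{\mathcal X}$, so it is nonzero almost everywhere.

**Step 2.** We prove the "if" part. Fix any $\boldsymbol\theta$ and apply Step 1 with $V_t=V_{\theta_t}$. For almost every $\mathbf r$, the differential $dF(p)$ is injective. Hence $p$ is the only fit near $p$.

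**Step 3.** We prove the "only if" part. Suppose $e(\mathcal P)<b(|\mathcal P|-1)$. Restrict to parameters for which $\theta_t$ is constant on each part of $\mathcal P$, with a fixed value on the part containing $t_0$.

This family has dimension $|\mathcal X|+b(|\mathcal P|-1)$. On it, $F$ has at most $\sum_xm_x=|\mathcal X|+e(\mathcal P)$ distinct nonconstant coordinates, which is fewer. By the constant rank theorem, almost every member of the family lies on a curve of fits. By Fubini's theorem, there is a $\boldsymbol\theta$ for which this holds at almost every $\mathbf r$.

With a reference, a faithful fit has $\mathbf r'=\mathbf r$ and $f(\cdot,\theta'_t)=f(\cdot,\theta_t)$ for all $t$. The map $\theta\mapsto f(\cdot,\theta)$ is locally injective, because its evaluation at $b$ suitable points has an invertible Jacobian. So the only faithful fit near $p$ is $p$ itself, and local identifiability fails. ∎

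*Proof for Corollary 1.* Step 3 gives necessity, since a fit with a reference is also a fit without one.

For sufficiency, take any fit. Each $\varphi_t$ is the restriction of an affine function $\psi_t$ to $\{r\in I:\psi_t(r)\in I\}$. The affine functions $v_t=\psi_t-\psi_{t_0}$ satisfy (2), and $v_{t_0}=0$. By Step 1 with $b=2$, they all vanish when $\mathbf r$ lies outside a null set that does not depend on the fit. ∎

### A.3 Proof for Theorem 2

If $d_2=0$ there is nothing to prove, so assume $d_2\ge1$. Let $W$ be the span of the spaces $V_\theta\cap V_\vartheta$ over all pairs for which this intersection has dimension $d_2$.

In this subsection a prime denotes $d/dr$. We view a function $u$ as the vector field $u\,d/dr$, with bracket $[u,v]=uv'-vu'$. Let $L$ be the Lie algebra generated by $W$. The main task is to prove that $L$ is finite-dimensional.

**Step 1.** We show that $W$ is finite-dimensional.

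By (G1), there is an open product $\Theta_1\times\Theta_2$ on which $V_\theta\cap V_\vartheta$ has dimension $d_2$ and an analytic basis. For $\theta\in\Theta_1$ put

$$W_\theta=\sum_{\vartheta\in\Theta_2}(V_\theta\cap V_\vartheta)\subseteq V_\theta .$$

Choose $\theta^*$ maximizing $\dim W_\theta$. Choose $\vartheta_1,\dots,\vartheta_n\in\Theta_2$ such that the spaces $V_{\theta^*}\cap V_{\vartheta_i}$ span $W_{\theta^*}$.

Linear independence is an open condition and $\dim W_{\theta^*}$ is maximal. So the spaces $V_\theta\cap V_{\vartheta_i}$ span $W_\theta$ for all $\theta$ near $\theta^*$. Thus $V_\theta\cap V_\vartheta\subseteq\sum_iV_{\vartheta_i}$ on an open set of pairs. By (G2), $W\subseteq\sum_iV_{\vartheta_i}$.

**Step 2.** We construct a finite-dimensional space that controls brackets.

Put $E_0=W$ and $E_{k+1}=E_k+[E_k,E_k]$. These spaces are finite-dimensional. The minimal dimension of $V_\theta\cap E_k$ is nondecreasing in $k$ and at most $b$. Choose $k$ for which it is the same at $k$ and $k+1$. On the open set $\Theta^\circ$ of full measure where both minima are attained, define

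$$H_\theta=V_\theta\cap E_k=V_\theta\cap E_{k+1},\qquad H=\sum_{\theta\in\Theta^\circ}H_\theta\subseteq E_k .$$

We claim that

$$[H_\theta,H_\theta]\subseteq H\qquad\text{for all }\theta\in\Theta^\circ. \tag{3}$$

For a vector field $\alpha$ on $\Theta$, define $\omega(\alpha)\in V_\theta$ by $\alpha f=\omega(\alpha)\,\partial_rf$. Expanding $\alpha\beta f-\beta\alpha f$ gives

$$\omega([\alpha,\beta])=\alpha\,\omega(\beta)-\beta\,\omega(\alpha)-[\omega(\alpha),\omega(\beta)]. \tag{4}$$

By (G1), any two elements of $H_\theta$ extend to local analytic sections $\omega(\alpha),\omega(\beta)$ of the family $(H_\theta)$. The first two terms on the right of (4) are derivatives of $H$-valued functions, so they lie in $H$. The third lies in $E_{k+1}$. The left side therefore lies in $V_\theta\cap E_{k+1}=H_\theta\subseteq H$. Solving (4) for the third term proves (3).

**Step 3.** We construct a projective variety on which $W$ acts by regular vector fields.

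Evaluating bases of $H$ and $W$ maps $I$, outside a discrete set, into a product of two complex projective spaces. Let $Y$ be the Zariski closure of the image. It is irreducible because the analytic functions on $I$ form an integral domain. Its function field $\mathbb C(Y)$ is the field of meromorphic functions on $I$ generated by the ratios of elements of $H$ and the ratios of elements of $W$.

Fix $y\in Y$, with local ring $\mathcal O_y\subseteq\mathbb C(Y)$. We show that $\eta\,d/dr$ preserves $\mathcal O_y$ for every $\eta\in W$.

The point $y$ is represented by nonzero linear maps $\ell_H:H\to\mathbb C$ and $\ell_W:W\to\mathbb C$. If $\ell_H(\zeta)\ne0$ and $\ell_W(\xi)\ne0$, then $\mathcal O_y$ is a localization of the algebra generated by $H/\zeta$ and $W/\xi$.

Call a pair $(\theta,\vartheta)\in\Theta^\circ\times\Theta^\circ$ *good* if:

- $V_\theta\cap V_\vartheta$ has dimension $d_2$, and $\ell_W$ does not vanish identically on it;
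- $\ell_H$ does not vanish identically on $H_\theta$ or on $H_\vartheta$.

By (G2) and the definitions of $H$ and $W$, almost every pair is good. Let $\Theta^*$ be the set of $\theta$ that form a good pair with almost every $\vartheta$. It has full measure, and any two of its points have a common good partner in $\Theta^*$.

An *$H$-unit* is an element $\zeta\in H_\theta$ with $\theta\in\Theta^*$ and $\ell_H(\zeta)\ne0$. A *$W$-unit* is an element $\xi\in V_\theta\cap V_\vartheta$, for a good pair in $\Theta^*\times\Theta^*$, with $\ell_W(\xi)\ne0$. The units in each of these subspaces span it. By (G2), the $H$-units span $H$ and the $W$-units span $W$.

Take units $\zeta\in H_\theta$ and $\xi\in V_\theta\cap V_\vartheta$. Since $W\subseteq E_k$, we have $\xi\in H_\theta$, and (3) gives $[\zeta,\xi]\in H$. Hence

$$\eta\,\frac{\xi'}{\xi}-\eta\,\frac{\zeta'}{\zeta}=\frac{\eta}{\xi}\cdot\frac{[\zeta,\xi]}{\zeta}\in\mathcal O_y .$$

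Goodness is symmetric, so the same holds for units $\zeta\in H_\vartheta$. Chaining these relations through common good partners shows that the functions $\eta u'/u$, over all units $u$, are congruent modulo $\mathcal O_y$. For two units $u,v$ of the same kind, it follows that

$$\eta\Big(\frac uv\Big)'=\frac uv\Big(\eta\frac{u'}u-\eta\frac{v'}v\Big)\in\mathcal O_y .$$

Since the units span $H$ and $W$, the Leibniz and quotient rules show that $\eta\,d/dr$ preserves $\mathcal O_y$.

**Step 4.** We show that $\dim L\le3$.

If $\dim W=1$, then $L=W$. Suppose $\dim W\ge2$. Derivations that preserve every $\mathcal O_y$ are closed under brackets. So every element of $L$ defines a global section of the coherent sheaf $\mathcal{H}om(\Omega_Y,\mathcal O_Y)$ of derivations. These sections form a finite-dimensional space because $Y$ is projective (Hartshorne, 1977, Theorem II.5.19).

The map from $L$ to this space is injective, since $\mathbb C(Y)$ contains a nonconstant function of $r$. Hence $n=\dim L$ is finite.

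We finish with Lie's classical argument. Choose a point where the Wronskian of $L$ is nonzero. The nonzero elements of $L$ vanish there to exactly the orders $0,\dots,n-1$. The bracket of elements of orders $n-2$ and $n-1$ has order $2n-4$. Thus $2n-4\le n-1$, so $n\le3$.

**Step 5.** We list the types.

Let $L_\theta=V_\theta\cap L$, and let $h$ be its minimal dimension. Since $W\subseteq L$, we have $\bigcap_iV_{\theta_i}=\bigcap_iL_{\theta_i}$ for almost every tuple of length at least two.

If $d_2=h$, then $L_\theta=L_\vartheta$ for almost every pair. Hence $d_j=h\le3$ for all $j\ge2$.

Otherwise $1\le d_2<h<\dim L\le3$, so $d_2=1$. If $d_3=0$, all later $d_j$ vanish. If $d_3=1$, then for almost every tuple the line $V_{\theta_1}\cap V_{\theta_2}$ lies in every other $V_{\theta_i}$. So all later $d_j$ equal $1$. ∎

### A.4 Proof for Theorem 3

By Theorem 2, $\delta_0=d_3$. By Lemma A.2, it suffices to prove

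$$\max_{\mathcal P}\,[w(\mathcal P)-e(\mathcal P)]\ \le\ \delta-d_3\ \le\ \max_{\mathcal P}\,[w(\mathcal P)-e_1(\mathcal P)].$$

Let $U_{\mathcal P}$ be the space of tuples $(v_t)$, with $v_t\in V_{\theta_t}$, that are constant on each part of $\mathcal P$. By (G1) and Fubini's theorem, we can choose $p$ with three properties:

- the flex space $U$ has dimension $\delta$;
- $\dim U_{\mathcal P}=\sum_{B\in\mathcal P}d_{|B|}=w(\mathcal P)+d_3$ for every $\mathcal P$;
- for this $\boldsymbol\theta$, the vector $\mathbf r$ maximizes the rank of the equations (2) of every set of documents on every $U_{\mathcal P}$.

**Step 1.** On $U_{\mathcal P}$, system (2) reduces to $e(\mathcal P)$ equations. Thus $\delta\ge w(\mathcal P)+d_3-e(\mathcal P)$, which is the lower bound.

**Step 2.** Let $\mathcal P$ place $t$ and $u$ in the same part exactly when $v_t=v_u$ for every flex. Then $U$ is the subspace of $U_{\mathcal P}$ cut out by the crossing documents.

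Suppose the equations of a crossing document $x$ follow on $U_{\mathcal P}$ from those of the other crossing documents. Then $U$ is defined without reference to $r_x$. By maximality of the rank, the equations of $x$ hold on $U$ for every value of $r_x$. So $v_t=v_u$ for all flexes and all $t,u\in N(x)$, contradicting that $x$ crosses $\mathcal P$.

When the crossing documents are imposed one at a time, each therefore lowers the dimension. This gives $\delta\le w(\mathcal P)+d_3-e_1(\mathcal P)$. ∎

### A.5 Proof for Theorem 4 and Corollary 2

**Part (a).** Let $\rho$ be the maximal rank of $dF$, and let $R$ be the open set of full measure where it is attained. Call a subset of the target of $F$ *negligible* if it has zero $\rho$-dimensional Hausdorff measure. By the constant rank theorem and Fubini's theorem, a negligible set has a null preimage.

**Step 1.** We show that, for almost every $p$ and every fit $p'$, the pair $(p,p')$ lies in a manifold $Z\subseteq\{(q,q'):F(q)=F(q')\}$ whose two projections are submersions.

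The image of the complement of $R$ is negligible, by Sard's theorem in the form of Federer (1969, 3.4.3). Cover $R$ by countably many open sets that $F$ maps submersively onto embedded $\rho$-dimensional analytic manifolds $M_i$.

Near a point of $M_i\cap M_j$, analyticity shows that either the two manifolds coincide or their intersection is negligible. By a countable covering, the points of the second kind form a negligible set.

Suppose $F(p)$ avoids all these negligible sets, and let $p'$ be a fit. Near $p$ and near $p'$, the map $F$ is then a submersion onto the same manifold. Take $Z$ to be the fiber product of these two submersions.

**Step 2.** Call a point *generic* if every minor of $dF$ that is not identically zero is nonzero there. The projections of $Z$ are open maps, so pairs of generic points are dense in $Z$. Fix such a pair $(q,q')$, a document $x$, and $t,u\in N(x)$. We show that $\varphi_t=\varphi_u$ for this pair.

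By Lemma A.2, the flexes of $\mathcal D-x$ are trivial at almost every point, so they also satisfy the equations of $x$. Adding $x$ therefore raises the maximal rank of $dF$ by exactly one.

Let $\Phi$ consist of $c(x,t)$ together with a maximal set of coordinates of $F$ that do not involve $x$ and have generically independent differentials. Near $q$ and near $q'$, the map $\Phi$ is a submersion of rank $\rho$. Hence there are analytic functions $h$ and $\tilde h$ with

$$c(x,u)=h\circ\Phi\ \text{ near }q,\qquad c(x,u)=\tilde h\circ\Phi\ \text{ near }q'.$$

The two members of any pair in $Z$ have the same $\Phi$ and the same $c(x,u)$. As the pair varies near $(q,q')$, the value of $\Phi$ fills a neighborhood of $\Phi(q)$. So $h=\tilde h$ on that neighborhood.

Now change the relevance of $x$ to a nearby value $r$ in $q$, and to $\varphi_t(r)$ in $q'$. Leave all other coordinates fixed. The two points still have the same $\Phi$, and hence the same $c(x,u)$. This says that $\varphi_u(r)=\varphi_t(r)$. Lemma A.1 gives $\varphi_t=\varphi_u$.

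**Step 3.** Let generic pairs in $Z$ tend to $(p,p')$. On a small interval around $r_x$, the maps $\varphi_t$ and $\varphi_u$ depend continuously on the pair. So they agree there for $(p,p')$, and Lemma A.1 applies again. Since the IG is connected, all the $\varphi_t$ coincide.

**Part (b).** Fix $\boldsymbol\theta$, and suppose $\mathbf r$ has an unfaithful fit. Partition $\mathcal T$ by equality of the functions $\varphi_t$, obtaining $\mathcal P$ with $|\mathcal P|\ge2$. Choose one representative from each part, including $t_0$ if there is a reference.

Let $z\in\mathbb R^n$ list the unknown fitted parameters of the representatives. Thus $n=b(|\mathcal P|-1)$ with a reference, and $n=b|\mathcal P|$ without one.

For each crossing document $x$, choose two parts that it meets. Let $g_x(r,z)$ be the difference of the maps $\varphi$ of their representatives. This function is analytic near $(r_x,z)$ and vanishes there. By Lemma A.1, it is not identically zero in $r$. So for some $j_x\ge0$,

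$$\partial_r^{j_x}g_x(r_x,z)=0,\qquad\partial_r^{j_x+1}g_x(r_x,z)\ne0 .$$

By the implicit function theorem, these conditions define an $n$-dimensional manifold in the variables $z$ and $(r_x)_{x\text{ crossing}}$. Since $e_1(\mathcal P)>n$, its projection to the crossing relevances is null. There are countably many choices of partitions, representatives, pairs of parts and integers $j_x$. Hence the vectors $\mathbf r$ with an unfaithful fit form a null set. ∎

*Proof for Corollary 2.* In each case the IG is connected; in case 3 this follows from $w\ge0$. It remains to check the deletion hypothesis of Theorem 4(a).

Case 1 follows from Theorem 1. Case 3 follows from Theorem 3(a), since deleting a document lowers $e_1$ by at most one.

In case 2, after any deletion some bias factor $t_1$ still shares $2b$ documents with each of two others, $t_2$ and $t_3$. For any flex, $v_{t_1}-v_{t_2}$ lies in $V_{\theta_{t_1}}+V_{\theta_{t_2}}$, which has dimension at most $2b$. Evaluation at $2b$ points is injective on this space for almost every choice of points. Arguing likewise for $t_3$, we get $v_{t_1}=v_{t_2}=v_{t_3}$ at almost every truth.

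By Theorem 2, for almost every $\boldsymbol\theta$ the intersection of these three spaces equals $\bigcap_tV_{\theta_t}$. We may therefore subtract a trivial flex and assume $v_{t_1}=0$. Step 1 of Appendix A.2, with $t_1$ in place of $t_0$, shows that the remaining flex is zero. Lemma A.2 completes the proof. ∎

### A.6 Proof for Propositions 1 and 2

*Proof for Proposition 1.* One intervention raises each $e(\mathcal P)$ by at most one, so at least $\Delta$ are needed. It remains to lower a positive $\Delta$ with one intervention.

For $B\subseteq\mathcal T$, let $g(B)=\#\{x:N(x)\cap B\ne\varnothing\}-b$. This function is submodular, and

$$\sum_{B\in\mathcal P}g(B)=e(\mathcal P)+|\mathcal X|-b|\mathcal P| .$$

The partitions attaining $\Delta$, which we call *optimal*, are those that minimize this sum.

We use the standard uncrossing argument. List the parts of two optimal partitions. Repeatedly replace two intersecting, non-nested sets by their union and intersection. This does not raise the sum of $g$. It terminates because the sum of squared sizes increases.

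The final family covers each bias factor twice, and any two of its sets are disjoint or nested. Its maximal sets, taken once each, form a partition, and the remaining sets form another. Both must be optimal, and the first is coarser than both original partitions. Hence some optimal partition $\mathcal P^*$ is coarser than all the others.

If every document met every part of $\mathcal P^*$, then $e(\mathcal P^*)=|\mathcal X|(|\mathcal P^*|-1)$. Since $|\mathcal X|\ge b$, this contradicts $\Delta>0$. So some document misses some part. Display it under a bias factor in that part. This raises $e$ for every optimal partition and lowers it for no partition, so $\Delta$ drops by one. ∎

*Proof for Proposition 2.* By Theorem 2, for almost every $\boldsymbol\theta$ the intersection of the spaces $V_{\theta_t}$ over any component equals $S=\bigcap_{t\in\mathcal T}V_{\theta_t}$, which has dimension $d_3$. By Lemma A.2, at almost every truth a flex consists of one element of $S$ for each component. Thus $\delta=d_3K$ and $\delta_0=d_3$. Each bridge adds one equation, so at least $d_3(K-1)$ bridges are needed.

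Choose a spanning tree on the components and place $d_3$ bridges on each of its edges. Evaluation at $d_3$ points is injective on $S$ for almost every choice of points. So every flex becomes trivial, and Lemma A.2 gives local identifiability.

For the last claim, place four bridges on each tree edge. The IG is then connected. After any one document is deleted, each component remains locally identifiable, and each tree edge keeps at least $3\ge d_3$ bridges. Theorem 4(a) applies. ∎
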